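# A one-induction proof of the operator norm condition for rapid mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Hayes showed that if the influence matrix of a finite spin system on $n$ sites has Euclidean operator norm at most $1-\varepsilon$, then the heat bath Glauber dynamics mixes in $O((n\log n)/\varepsilon)$ steps, and systematic scan also mixes rapidly. He gave a separate proof for each dynamics. The one for systematic scan perturbs the matrix and weights the sites by a Perron eigenvector.*

*We prove both statements by one short induction, with no perturbation, eigenvectors or weights. It gives exactly Hayes's bound for the Glauber dynamics, and the improved bound $n(1-\varepsilon)^t$ on the variation distance after $t$ rounds of scan.*

*As is standard, we maximize influences over all configurations, feasible or not. Examples show that this convention cannot simply be dropped, and that for asymmetric matrices the norm cannot be replaced by the largest eigenvalue.*

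## 1 Introduction

Let $V$ be a set of $n$ *sites*, $Q$ a finite set of *spins*, and $\pi$ a distribution on the *configurations* $Q^V$. Familiar examples are the Ising model, the hard core model and random proper colorings of a graph. A *heat bath update* redraws the spin at one site from its conditional distribution given the other spins. The *Glauber dynamics* updates a uniformly random site at each step. *Systematic scan* follows a list of sites fixed in advance, divided into *rounds* that each visit every site.

The *influence matrix* $R$ records how far a change of spin at one site can move the conditional distribution at another. Dobrushin [4] introduced the condition that its row sums be less than one. Dyer, Goldberg and Jerrum [5] studied systematic scan under row and column sum conditions. Hayes [8] showed that it also suffices to bound the Euclidean operator norm $\|R\|$. We prove his theorem in the following form.

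**Theorem 1.** *Suppose the influence matrix (Definition 2) satisfies $\|R\|\le 1-\varepsilon$, where $\varepsilon>0$. From any feasible initial configuration, the total variation distance from $\pi$ is at most*

- *$n(1-\varepsilon/n)^t$ after $t$ steps of the heat bath Glauber dynamics;*
- *$n(1-\varepsilon)^t$ after $t$ rounds of any systematic scan.*

*In particular, distance $\delta\in(0,1)$ is reached within $\lceil (n/\varepsilon)\ln(n/\delta)\rceil$ steps, respectively $\lceil (1/\varepsilon)\ln(n/\delta)\rceil$ rounds.*

The first bound is that of [8, Theorem 6]. The second improves the bound $(2n/\varepsilon)(1-\varepsilon/2)^{t+1}$ of [8, Theorem 8]. The wording of [8] identifies the norm with the largest eigenvalue, and defines influences using feasible configurations only. Section 4 shows that either reading, taken literally, makes the theorem false.

Hayes treats the Glauber dynamics by a linear recursion for the disagreement probabilities of two coupled chains. For systematic scan he starts again. He adds a positive matrix to $R$, takes a Perron eigenvector of the sum, bounds its smallest entry, and proves contraction in the resulting weighted maximum norm by induction within and across rounds. Dyer, Goldberg and Jerrum [6] extend the theorem to all matrix norms. They also treat the two dynamics separately, and keep the perturbation and the eigenvector [6, Lemma 15].

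Our simplification is to track a different quantity: the largest disagreement probability at a site that *any further list of updates* could produce. This quantity obeys one linear recursion for both dynamics. For the Glauber dynamics alone, our argument has the same outline as Hayes's, which was already only a few lines, and we do not claim to shorten that case. The gain is that those few lines now prove the whole theorem, so the second and longer proof is no longer needed.

The coupling and the one-step estimate below are standard [4, 8]. The idea of bounding all later iterates at once comes from the theory of asynchronous iterations; see Chazan and Miranker [3] and Bertsekas [1]. Feng, Sun and Yin [7] considered rounds that contain each site with probability bounded below, in the case of random independent sets under the row sum condition. Under that same condition, the bound $n(1-\varepsilon)^t$ for cyclic scan appears in Wang and Wu [11].

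Mitliagkas and Mackey [10] bound general scans by a product of one matrix per step, and use Hayes's arguments to show that the product decays. Blanca and Rafid [2] derive optimal mixing of systematic scan from entropy tensorization, with constants that depend on the degree and on a lower bound for the marginals. Theorem 1 has no such dependence.

## 2 Main Results

Let $\Omega$ be the support of $\pi$, whose elements are the *feasible* configurations. Inequalities between vectors are componentwise, and $\mathbf 1$ is the all-ones vector. We quote one fact [9, Proposition 4.7]: every coupling $(X,Y)$ of two distributions on a finite set has $\Pr(X\ne Y)$ at least their total variation distance $d_{\mathrm{TV}}$, and some coupling, called *maximal*, attains equality.

**Definition 2.** For $x\in Q^V$, let $\mu_i(x)$ be the law under $\pi$ of the spin at $i$, given that all other spins are as in $x$. If this condition has probability zero, fix any distribution as $\mu_i(x)$. The *influence matrix* $R=(\rho_{ij})$ is given by
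$$\rho_{ij}=\max\{d_{\mathrm{TV}}(\mu_i(x),\mu_i(y)) : x,y\in Q^V \text{ agree off } j\}.$$

Changing $x$ into $y$ one site at a time and applying the triangle inequality gives
$$d_{\mathrm{TV}}(\mu_i(x),\mu_i(y))\le\sum_{j:\,x_j\ne y_j}\rho_{ij}\qquad(i\in V,\ x,y\in\Omega).\tag{1}$$
This is all we need from the definition.

**Definition 3.** A *word* is a finite, possibly empty, sequence of sites. For $0<\theta\le1$, a *$\theta$-schedule* is a sequence $W_1,W_2,\dots$ of independent random words, called *rounds*, such that
$$\Pr(i\text{ occurs in }W_r)\ge\theta\qquad\text{for all } i \text{ and } r.$$
The associated dynamics draws the schedule in advance, then performs heat bath updates at the listed sites in order.

The Glauber dynamics has $\theta=1/n$, each round being one random site. Systematic scan has deterministic rounds and $\theta=1$.

**Theorem 4.** *Let $R$ be any nonnegative matrix satisfying (1), with $\|R\|\le1-\varepsilon$. Let $\nu_t$ be the distribution after $t$ rounds of a $\theta$-schedule, started at $x\in\Omega$. Then*
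$$d_{\mathrm{TV}}(\nu_t,\pi)\le n(1-\theta\varepsilon)^t.$$

*Proof.* Run two copies of the dynamics, one from $x$ and one from a sample of $\pi$. At each step update the same site in both, coupling the new spins maximally. Both copies stay in $\Omega$, and the second always has law $\pi$.

For a fixed word $w$, let $p_i(w)$ be the probability that the copies disagree at $i$ after the updates listed in $w$. Appending a site other than $i$ to $w$ does not change $p_i$. Appending $i$ gives, by taking expectations in (1),
$$p_i(wi)\le\sum_j\rho_{ij}\,p_j(w).\tag{2}$$
Define a vector $\mathbf q_r\in[0,1]^V$ by
$$\mathbf q_r(i)=\sup_w\ \mathbf E\,p_i(W_1\cdots W_r\,w),$$
where the supremum is over all fixed words $w$. We claim that
$$\mathbf q_{r+1}\le(1-\theta)\,\mathbf q_r+\theta R\,\mathbf q_r.\tag{3}$$

Fix $i$ and $w$, and condition on $W_{r+1}=u$. By independence, the conditional mean of $p_i(W_1\cdots W_{r+1}w)$ is $\mathbf E\,p_i(W_1\cdots W_r\,uw)$. This is always at most $\mathbf q_r(i)$, since $uw$ is a word. If $i$ occurs in $u$, it is also at most $(R\mathbf q_r)(i)$: delete everything after the last $i$ in $uw$, and apply (2). The second bound is available with probability at least $\theta$, so averaging over $u$ gives
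$$\mathbf E\,p_i(W_1\cdots W_{r+1}w)\le(1-\theta)\,\mathbf q_r(i)+\theta\min\{\mathbf q_r(i),(R\mathbf q_r)(i)\}.$$
Since $w$ was arbitrary, (3) follows.

By (3) and the triangle inequality, $\|\mathbf q_{r+1}\|\le(1-\theta\varepsilon)\|\mathbf q_r\|$. Also $\|\mathbf q_0\|\le\sqrt n$. A union bound over sites, with $w$ empty, and Cauchy–Schwarz now give
$$d_{\mathrm{TV}}(\nu_t,\pi)\le\sum_i\mathbf q_t(i)\le\sqrt n\,\|\mathbf q_t\|\le n(1-\theta\varepsilon)^t.\qquad\square$$

Taking $\theta=1/n$ and $\theta=1$, and using $1-s\le e^{-s}$, proves Theorem 1. Nothing in the remaining sections is needed for that proof.

**Remark 5.** The norm was used only in the last paragraph. For any nonnegative $R$ satisfying (1), iterating (3) from $\mathbf q_0\le\mathbf 1$ gives
$$d_{\mathrm{TV}}(\nu_t,\pi)\le\big\langle\mathbf 1,\ ((1-\theta)I+\theta R)^t\,\mathbf 1\big\rangle.\tag{4}$$
For systematic scan the right side is the sum of the entries of $R^t$, whatever the order of the updates.

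## 3 Applications

The extension to other norms also needs no eigenvectors. Let $J$ be the all-ones matrix.

**Corollary 6.** *Let $R$ be a nonnegative matrix satisfying (1). If $N(R)\le1-\varepsilon$ for a submultiplicative matrix norm $N$, then for every $\theta$-schedule and feasible initial configuration,*
$$d_{\mathrm{TV}}(\nu_t,\pi)\le N(J)(1-\theta\varepsilon)^t.$$

*Proof.* Taking norms in the identity $JR^kJ=\langle\mathbf 1,R^k\mathbf 1\rangle J$ gives $\langle\mathbf 1,R^k\mathbf 1\rangle\le N(J)(1-\varepsilon)^k$ for all $k\ge0$. Now expand (4) by the binomial theorem. $\square$

For heat bath updates this recovers [6, Lemmas 1 and 2] in non-asymptotic form, and removes the factor $1/\varepsilon$ inside their logarithms.

We next check that Hayes's three applications hold under our convention on influences.

**Corollary 7.** *Let $G$ be a graph with adjacency matrix $A$ and maximum degree $\Delta$. Put $c=\lambda/(1+\lambda)$ for the hard core model with fugacity $\lambda$, $c=\tanh\beta$ for the Ising model at inverse temperature $\beta\ge0$, and $c=1/(k-\Delta)$ for proper $k$-colorings with $k>\Delta$. If $c\|A\|\le1-\varepsilon$, then the bounds of Theorem 1 hold.*

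*Proof.* Define $\mu_i(x)$ for all $x\in Q^V$ by the usual rule in terms of the neighbors of $i$. Changing the spin at one neighbor moves $\mu_i$ by at most $c$:

- In the hard core model, the occupation probability is always $0$ or $c$.
- In the Ising model, the distance is $\frac12(\tanh(h+\beta)-\tanh(h-\beta))\le\tanh\beta$, where $h$ is the field from the other neighbors.
- For colorings, the two laws are uniform on lists of at least $k-\Delta$ colors, and each list has at most one color outside the other. Their distance is therefore at most $1/(k-\Delta)$.

So $cA$ satisfies (1), and Theorem 4 applies. $\square$

## 4 Further Discussion

**The rate for systematic scan.** The base $1-\varepsilon$ in Theorem 1 is best possible for general scans. Take the Ising model on one edge, so that $\|R\|=\rho:=\tanh\beta$, and alternate the rounds $12$ and $21$. Starting from $(+1,+1)$, the two spins have means $\rho^t$ and $\rho^{t+1}$, in some order, after $t\ge1$ rounds. The distance from $\pi$ is thus at least $\rho^t/2$. For a repeated permutation and symmetric $R$, [6, Lemma 3] gains up to a factor of two in the rate, which we do not recover.

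**Hard constraints.** In [8], influences are maximized over feasible pairs only. The recursion in the proof of [8, Theorem 6], at its first step, is equivalent to (1). Theorem 4 therefore covers every system for which that recursion is valid.

Without (1), the conclusion can fail even for an irreducible chain. Take two sites, $Q=\mathbb Z_m$ with $m\ge3$, and $\pi$ uniform on the pairs $(a,a)$ and $(a,a+1)$. Over feasible pairs each site has influence $1/2$ on the other, so the matrix has norm $1/2$. But the Glauber dynamics is a lazy walk on a cycle of length $2m$, whose mixing time is unbounded as $m\to\infty$.

**Norm versus eigenvalue.** For symmetric nonnegative matrices, such as $cA$ above, the operator norm equals the largest eigenvalue. Dyer, Goldberg and Jerrum [6] point out that in general the two can be far apart. The next example shows that a bound on the eigenvalue alone does not give $O(n\log n)$ mixing.

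**Proposition 8.** *For each $n\ge3$ there is a spin system on the $n$-site path, with $\Omega=\{0,1\}^n$, whose influence matrix has spectral radius at most $2n^{-3/2}$, and which has the following property. Started from all ones, its distance from $\pi$ exceeds $1/2$ throughout the first $n^2/4$ Glauber steps, and throughout the first $n-1$ rounds of the scan $n,n-1,\dots,1$.*

*Proof.* Put $\gamma=n^{-3}$ and $x_0=0$, and let
$$\pi(x)\propto\prod_{1\le i\le n:\ x_i\ne x_{i-1}}\gamma^{\,n+1-i}.$$
Whatever the other spins are, an update at $i$ copies $x_{i-1}$ except with probability at most $\gamma$. Hence $\rho_{i,i+1}\le\gamma$ and $\rho_{i,i-1}\le1$, and all other influences vanish. The positive vector $v_i=\gamma^{-i/2}$ satisfies $Rv\le2\sqrt\gamma\,v$, which bounds the spectral radius.

Under $\pi$, each event $x_i\ne x_{i-1}$ has probability at most $\gamma$, so $\pi(x_n=1)\le n^{-2}$.

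Compare the dynamics with the idealized process that uses the same sites and always copies. The two differ within $s$ updates with probability at most $s\gamma$. The idealized state is $0^\ell1^{n-\ell}$, where $\ell$ starts at $0$ and increases by one exactly when site $\ell+1$ is updated.

After at most $n^2/4$ Glauber steps we have $\mathbf E\,\ell\le n/4$, so $\Pr(\ell=n)\le1/4$. The event $x_n=1$ then shows that the distance is at least $3/4-1/(4n)-n^{-2}>1/2$.

In the scan, $\ell$ increases by one per round. After at most $n-1$ rounds the distance is therefore at least $1-1/n-n^{-2}>1/2$. $\square$

Thus, for asymmetric $R$, the eigenvalue hypothesis in [8, Theorem 1, Corollary 7 and Theorem 8] must be read as a hypothesis on the operator norm, as it is stated in [8, Theorem 6] and as it is read in [6].
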